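\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}

\begin{document}

\title[Dense range property of evolution operators]
{Dense range property of evolution operators in reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, in a reflexive Banach space, the existence theorems of Peano and
Nagumo remain true without compactness if one discards a set of times of
arbitrarily small measure. The right-hand side may be any bounded convex-valued
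operator with sequentially norm$\times$weak closed graph that satisfies a tangency
condition. The statement with state constraints characterizes reflexivity.
We deduce that the Cauchy problem for $J(u')+\del\varphi(u)+\del\psi(u)\ni g$,
with initial value in the domain of $\del\varphi$, is solvable for a dense set of
$g$ in $L^2$. Here $\varphi$ is proper, convex and lower semicontinuous, $\psi$ is
prox-bounded and Lipschitz on bounded sets, and either the space is Hilbert or
$\psi$ is Clarke regular.
\end{abstract}

\maketitle

Peano's existence theorem is false in every infinite-dimensional Banach space.
Yorke \cite{Yor70} gave a counterexample in Hilbert space and Godunov \cite{God75}
settled the general case; see also \cite{HJ10}. For a convex function $f$ on a Hilbert
space, maximal monotonicity makes up for the lack of compactness, and
$u'+\del f(u)\ni g$ is solvable for every $g$ in $L^2$ \cite{Bre73}.
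For general non-convex $f$, or when $u'$ is replaced by $J(u')$ with $J$ the duality
mapping of a Banach space, the standard existence theorems again call for
compactness \cite{CV90,Col92,RS06,MRS13}. So do the extensions to Banach spaces
\cite{Dei92,CNV07} of the viability theorems of Nagumo \cite{Nag42} and
Haddad \cite{Had81}.

For the stationary problem, Lassonde \cite{Las13} showed that neither convexity nor
compactness is needed if one settles for a dense range: the operators
$\del f(x+\cdot)+\lambda J$ have dense range for every proper lower semicontinuous
prox-bounded $f$ and every large $\lambda$. These operators are the implicit Euler
steps for $J(u')+\del f(u)\ni g$. We ask whether density survives in continuous time.

For an equation $u'=F(u)+g$ with $F$ bounded and continuous this is easy, because a
suitable Euler polygon is an exact solution for a nearby $g$. But subdifferentials
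are only upper semicontinuous. An Euler polygon then satisfies the inclusion with a
small error in the \emph{position}, and this need not be a small error in $g$.
Already for $u'+\del|\cdot|(u)\ni0$ on the line, a polygon oscillating around $0$ has the
wrong velocity half of the time. In finite dimensions one passes to a limit, which
slides along the discontinuity. In infinite dimensions there may be no limit.
This is why Clarke, Ledyaev and Radulescu \cite{CLR97} work in Hilbert space with
approximate trajectories, which are only required to stay near the constraint set.

In the first section we show that, in a reflexive space, a convergent sequence of
Euler polygons can always be produced by altering them on a small set of times.
For a bounded convex-valued inclusion with sequentially norm$\times$weak closed graph,
the tangency condition thus yields a Lipschitz curve that satisfies both the inclusion
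and the state constraint \emph{exactly} outside a set of measure less than $\eps$
(Theorem \ref{viab}). This fails in every non-reflexive space.
The conclusion has the form of Alberti's Lusin type theorem for gradients \cite{Alb91}.
The proof lets the mesh of a polygon depend on its past, in the manner of
Kurzweil's gauges \cite{Kur57}, and combines Blackwell's approachability argument
\cite{Bla56} with Stegall's variational principle \cite{Ste78}.

In the second section we derive dense range theorems in reflexive spaces. The first
concerns explicit inclusions with linear growth. The second (Theorem \ref{main})
concerns $u\mapsto J(u')+\del\varphi(u)+\del\psi(u)$, where $\varphi$ is proper, convex
and lower semicontinuous, and $\psi$ is prox-bounded and Lipschitz on bounded sets.
In a Hilbert space nothing more is asked of $\psi$; otherwise we assume that it is
Clarke regular. This operator need not be onto, even in $\ell^2$.

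\section{Viability outside a small set of times}

Throughout, $X$ is a real Banach space, $B_X$ is its closed unit ball, $B(x,r)=x+rB_X$,
and $X^*$ is the dual space. The Lebesgue measure of $A\subset\R$ is written $|A|$.
Measurable means strongly measurable. When $X$ is reflexive, Lipschitz curves in $X$
are differentiable almost everywhere and $L^2(A;X)$ is reflexive.

An operator $G:M\tos X$, defined on a subset $M$ of a Banach space, is called
\textit{admissible} if its values are convex and its graph is sequentially closed in
$M\times X$ for the norm$\times$weak topology. It is \textit{bounded} if its range is
bounded. We record a standard closure property (compare \cite{AC84}).

\begin{proposition}\label{closure}
Let $X$ be reflexive, let $G:M\tos X$ be admissible and bounded, let $A\subset\R$ be
bounded and measurable, and let $z:A\to M$.

{\rm (a)} Suppose that $z_k(t)\to z(t)$ in $M$ and ${\rm dist}(v_k(t),G(z_k(t)))\to0$
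almost everywhere, and that $v_k\to v$ weakly in $L^2(A;X)$. Then $v(t)\in G(z(t))$
almost everywhere.

{\rm (b)} If $G$ has nonempty values and $z$ is measurable, there is a measurable $v$
with $v(t)\in G(z(t))$ almost everywhere.
\end{proposition}
\begin{proof}
(a) By Mazur's lemma, for almost every $t$ the point $v(t)$ lies in the closed convex
hull of each tail of $(v_k(t))$. Hence $\la p,v(t)\ra\le\limsup_k\la p,v_k(t)\ra$ for all
$p\in X^*$. By reflexivity, this upper limit is the value of $p$ at the weak limit of a
subsequence, and that limit belongs to $G(z(t))$. Since $G(z(t))$ is closed and convex,
it contains $v(t)$.

(b) Take simple functions $z_k:A\to M$ tending to $z$ almost everywhere and simple
functions $v_k$ with $v_k(t)\in G(z_k(t))$. Apply (a) to a weakly convergent subsequence.
\end{proof}

Here is the result of this section. Its hypothesis (\ref{tang}) is the tangency
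condition for sets used in \cite{CNV07}. It is weaker than asking $F(t,x)$ to contain a
contingent direction, since the vectors $v$ need not converge as $d\to0$.

\begin{theorem}\label{viab}
Let $X$ be reflexive, let $L,T>0$, let $Z\subset[0,T]\times X$ be closed, and let
$F:Z\tos X$ be admissible with range in $LB_X$. Assume that for all $(t,x)\in Z$ with
$t<T$ and all $d>0$,
\begin{equation}\label{tang}
\exists\, h\in{]}0,d],\ \exists\, v\in F(t,x)+dB_X:\quad (t+h,x+hv)\in Z.
\end{equation}
Let $(0,x_0)\in Z$ and $\eps>0$. Then there are a $3L$-Lipschitz curve $u:[0,T]\to X$
with $u(0)=x_0$ and a closed set $A\subset[0,T]$, with $0,T\in A$ and $|A|>T-\eps$,
such that
$$
(t,u(t))\in Z\ \text{ for all }t\in A,\qquad
u'(t)\in F(t,u(t))\ \text{ for almost all }t\in A.
$$
Moreover, $u$ is affine on each component of $[0,T]\setminus A$.
\end{theorem}

The proof requires some vocabulary and two propositions. Until it is complete we work
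under the hypotheses of the theorem, with the norm rescaled so that $L=1$.

A \textit{path} is a $2$-Lipschitz map $u$ from a compact subinterval of $[0,T]$,
possibly a single point, into $X$. We write $\hat u(t)=(t,u(t))$. For $z=(a,x)\in Z$ and
$b\in{]}a,T]$, let $\U(z,b)$ be the set of paths $u$ on $[a,b]$ with $\hat u(a)=z$.
A \textit{gauge} is any function $\delta$ from the set of all paths into ${]}0,1]$.
A path $u\in\U(z,b)$ is \textit{$\delta$-fine} if there is a closed well-ordered set
$N\subset[a,b]$ of \textit{nodes}, containing $a$ and $b$, with the following properties:
\begin{itemize}
\item $\hat u(N)\subset Z$;
\item if $t<b$ is a node, $t^+$ is the next node and $d=\delta(u|_{[a,t]})$, then
$t^+-t\le d$ and $u$ is affine on $[t,t^+]$ with velocity in $F(\hat u(t))+dB_X$.
\end{itemize}
Note that $N$ is countable.

For every gauge $\delta$, the set $\U(z,b)$ contains a $\delta$-fine path. Indeed, proceed by
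transfinite recursion. At a node $t<b$, apply (\ref{tang}) with
$d=\min\{\delta(u|_{[a,t]}),b-t\}$. At a limit ordinal, extend the path by continuity; its
endpoint is in $Z$ because $Z$ is closed. The nodes increase strictly, so they reach $b$
at a countable ordinal.

We say that a property holds \textit{eventually} in $\U(z,b)$ if, for some gauge $\delta$,
every $\delta$-fine path in $\U(z,b)$ has it. It holds \textit{frequently} if, for every
gauge $\delta$, some $\delta$-fine path in $\U(z,b)$ has it. By taking the minimum of two
gauges, we see that the conjunction of two eventual properties is eventual. Because a
gauge sees the past, eventual properties can also be placed end to end.

\begin{proposition}\label{splice}
Let $z=(a,x)\in Z$ and $b\in{]}a,T]$. Suppose that to each $\zeta=(t,y)\in Z$ with
$a\le t<b$ are attached a time $\tau(\zeta)\in{]}t,b]$ and a property $P_\zeta$ that holds
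eventually in $\U(\zeta,\tau(\zeta))$. Then the following holds eventually in $\U(z,b)$.
The recursion
$$
t_0=a,\qquad t_{\alpha+1}=\tau(\hat u(t_\alpha)),\qquad
t_\alpha=\sup_{\beta<\alpha}t_\beta\ \text{ for limit }\alpha,
$$
has $\hat u(t_\alpha)\in Z$ at every stage, it reaches $b$ at a countable ordinal, and each
restriction $u|_{[t_\alpha,t_{\alpha+1}]}$ has the property $P_{\hat u(t_\alpha)}$.
\end{proposition}
\begin{proof}
Let $\delta_\zeta$ be a gauge that ensures $P_\zeta$. Given a path $u$ on $[a,t]$ with
$t<b$, run the recursion as long as $t_\alpha\le t$ and $\hat u(t_\alpha)\in Z$. If it
produces an $\alpha$ with $t_\alpha\le t<t_{\alpha+1}$, put
$$
\delta(u)=\min\bigl\{\delta_{\hat u(t_\alpha)}(u|_{[t_\alpha,t]}),\ t_{\alpha+1}-t\bigr\}.
$$
On all other paths put $\delta=1$. Let $u\in\U(z,b)$ be $\delta$-fine, and suppose that
$t_\alpha<b$ is a node. A step that starts in $[t_\alpha,t_{\alpha+1}[$ ends no later than
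$t_{\alpha+1}$. As the set of nodes is closed, $t_{\alpha+1}$ is a node, and
$u|_{[t_\alpha,t_{\alpha+1}]}$ is $\delta_{\hat u(t_\alpha)}$-fine. Limits of nodes are nodes,
so the assertion follows by transfinite induction.
\end{proof}

Let $\rho>0$. A subinterval $[s,s']$ of the domain of a path $u$, with $s<s'$, is a
\textit{$\rho$-window} of $u$ if $\hat u(s)\in Z$ and
$$
\|w(s')-u(s')\|\le\rho\,(s'-s)\quad\text{frequently for }w\in\U(\hat u(s),s').
$$
This depends only on $\hat u(s)$ and $\hat u(s')$. On a window, $u$ can be replaced by
paths as fine as we like that arrive at almost the same point. Let $\cov_\rho(u)$ be the
supremum of the total lengths of finite families of non-overlapping $\rho$-windows of $u$.
The next proposition is what takes the place of compactness.

\begin{proposition}\label{key}
Let $\rho,\eta>0$, $z=(a,x)\in Z$ and $b\in{]}a,T]$. Then
$$
\cov_\rho(u)\ge(1-\eta)(b-a)\quad\text{eventually in }\U(z,b).
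$$
\end{proposition}
\begin{proof}
For a path $u$ on $[a,b]$, put $\Delta u=\hat u(b)-\hat u(a)\in\R\times X$. Call a function
$\Theta:\R\times X\to\R$ \textit{valid} if, for all $z=(a,x)\in Z$, all $b\in{]}a,T]$ and all
$\eta>0$,
$$
\Theta(\Delta u)\le\cov_\rho(u)+\eta(b-a)\quad\text{eventually in }\U(z,b).
$$
Let $\K$ be the set of valid linear functionals in $[-1,1]\times B_{X^*}$. It contains $0$
and is convex and norm closed, hence weakly compact. Let
$$
\Phi(\omega)=\max_{\ell\in\K}\la\ell,\omega\ra,\qquad\omega\in\R\times X.
$$
Since $\Phi$ is positively homogeneous, it suffices to prove that $\Phi$ is valid and that
$\Phi(1,v)\ge1$ for all $v\in2B_X$.

\smallbreak
\textit{Step 1: $\Phi$ is valid.}
This is Blackwell's argument: at each moment we impose the one linear inequality that is
currently most needed. Fix $z=(a,x)$, $b$ and $\eta$. By Troyanski's theorem \cite{Tro71},
the reflexive space $\R\times X^*$ has an equivalent locally uniformly convex norm
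$|\cdot|$. For $\lambda>0$ put
$$
\Phi_\lambda(\omega)=\max_{\ell\in\K}\bigl(\la\ell,\omega\ra-\lambda|\ell|^2\bigr).
$$
Then $\Phi_\lambda(0)=0$. Fix $\lambda$ so small that $\Phi\le\Phi_\lambda+\eta(b-a)$.

Let $\ell_\omega$ attain the maximum. If $(\ell_n)$ is a maximizing sequence, testing with
$(\ell_n+\ell_\omega)/2\in\K$ gives
$2|\ell_n|^2+2|\ell_\omega|^2-|\ell_n+\ell_\omega|^2\to0$, so $\ell_n\to\ell_\omega$.
Hence $\omega\mapsto\ell_\omega$ is norm continuous, and
$$
\Phi_\lambda(\omega+\omega')-\Phi_\lambda(\omega)\le\la\ell_{\omega+\omega'},\omega'\ra
=\la\ell_\omega,\omega'\ra+o(\|\omega'\|).
$$
Thus, for $\zeta=(t,y)\in Z$ with $a\le t<b$, we can choose $\tau(\zeta)\in{]}t,b]$ so
close to $t$ that every $w\in\U(\zeta,\tau(\zeta))$ satisfies
$$
\Phi_\lambda(\zeta-z+\Delta w)-\Phi_\lambda(\zeta-z)
\le\la\ell_{\zeta-z},\Delta w\ra+\eta(\tau(\zeta)-t).
$$
Let $P_\zeta$ be the property
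$\la\ell_{\zeta-z},\Delta w\ra\le\cov_\rho(w)+\eta(\tau(\zeta)-t)$. It holds eventually,
because $\ell_{\zeta-z}$ is valid. By Proposition \ref{splice}, eventually in $\U(z,b)$ we
have, for all $\alpha$,
$$
\Phi_\lambda(\hat u(t_{\alpha+1})-z)-\Phi_\lambda(\hat u(t_\alpha)-z)
\le\cov_\rho(u|_{[t_\alpha,t_{\alpha+1}]})+2\eta(t_{\alpha+1}-t_\alpha).
$$
Add these inequalities by transfinite induction, using the continuity of $\Phi_\lambda$ at
limit ordinals. A window of a restriction of $u$ is a window of $u$, so we get
$\Phi_\lambda(\Delta u)\le\cov_\rho(u)+2\eta(b-a)$. Therefore
$\Phi(\Delta u)\le\cov_\rho(u)+3\eta(b-a)$ eventually, and $\Phi$ is valid.

\smallbreak
\textit{Step 2: $\Phi(1,\cdot)\ge1$ on $2B_X$.}
Let $\mu\ge0$ be the infimum of $\Phi(1,\cdot)$ on $2B_X$, and suppose that $\mu<1$.
Stegall's principle \cite{Ste78} applies to any lower semicontinuous function that is
bounded below on a closed ball of a reflexive space: after subtracting a suitable
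continuous linear functional of arbitrarily small norm, the function has a minimizer to
which all minimizing sequences converge. So there are $p\in X^*$ with
$\|p\|\le(1-\mu)/8$, a minimizer $v_0$ of $\Phi(1,\cdot)-p$ on $2B_X$ with minimum value
$\kappa$, and $\gamma\in{]}0,(1-\mu)/2]$, such that
$$
\Phi(1,v)-\la p,v\ra\ge\kappa+\gamma\quad
\text{for all }v\in2B_X\text{ with }\|v-v_0\|>\rho/2.
$$
Put $\ell=(\kappa+\gamma,p)$. Since $|\kappa-\mu|\le2\|p\|$, we have
$\ell\in[-1,1]\times B_{X^*}$ and, for $v\in2B_X$,
\begin{equation}\label{cut}
\la\ell,(1,v)\ra\le1,\qquad\text{and}\qquad
\la\ell,(1,v)\ra\le\Phi(1,v)\ \text{ if }\|v-v_0\|>\rho/2.
\end{equation}

We claim that $\ell$ is valid. Fix $z=(a,x)$ and $b$. Call $u\in\U(z,b)$ \textit{special} if
its mean velocity $(u(b)-u(a))/(b-a)$ lies in $B(v_0,\rho/2)$. If $u$ is not special, then
$\la\ell,\Delta u\ra\le\Phi(\Delta u)$ by (\ref{cut}). Now either paths are eventually
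not special, or they are frequently special. In the second case the whole interval $[a,b]$
is a $\rho$-window of every special path $u$, so that
$\la\ell,\Delta u\ra\le b-a=\cov_\rho(u)$ for such $u$. In both cases
$$
\la\ell,\Delta u\ra\le\max\{\Phi(\Delta u),\cov_\rho(u)\}\quad\text{eventually,}
$$
and the claim follows from Step 1.

Thus $\ell\in\K$. But $\la\ell,(1,v_0)\ra=\Phi(1,v_0)+\gamma$, which contradicts the
definition of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{viab}]
Choose integers $n_k\ge2$ with $3T\sum_{k\ge0}1/n_k<\eps$. We construct $3$-Lipschitz
curves $u_k$ on $[0,T]$ and finite families $\W_k$ of non-overlapping closed intervals,
with union $A_k$, having the following property. On each $I\in\W_k$, the curve $u_k$
coincides with a path that is fine for the constant gauge $2^{-k}$ and has $I$ as a
$(1/n_k)$-window.

Proposition \ref{key} gives such $u_0\in\U((0,x_0),T)$ and $\W_0$, with $\hat u_0(T)\in Z$
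and $|A_0|\ge(1-1/n_0)T$.

Suppose that $u_k$ and $\W_k$ are constructed, and let $I=[s,s']\in\W_k$. Divide $I$ into
$n_k$ equal blocks. By Propositions \ref{splice} and \ref{key}, eventually for
$w\in\U(\hat u_k(s),s')$, each block contains finitely many non-overlapping
$(1/n_{k+1})$-windows of $w$ that fill at least a fraction $1-1/n_k$ of it. Since $I$ is a
$(1/n_k)$-window, we can choose a path $w$ that has this property, is fine for the constant
gauge $2^{-k-1}$, and satisfies
$$
\|w(s')-u_k(s')\|\le|I|/n_k.
$$
Put $u_{k+1}=w$ on the first $n_k-1$ blocks, and put the windows found in these blocks
into $\W_{k+1}$. On the last block, let $u_{k+1}$ continue affinely to $u_k(s')$; its speed
there is at most $3$. Do this for every $I\in\W_k$, and put $u_{k+1}=u_k$ outside $A_k$.

We have $A_{k+1}\subset A_k$ and $|A_{k+1}|\ge(1-1/n_k)^2|A_k|$, so the closed set
$A_\infty=\bigcap_kA_k$ has measure greater than $T-\eps$. The intervals of $\W_k$ have
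length at most $2^{-k}T$, so $\|u_{k+1}-u_k\|_\infty\le6\cdot2^{-k}T$. Hence $u_k$
converges uniformly to a $3$-Lipschitz curve $u$, and $u_k'\to u'$ weakly in $L^2(0,T;X)$.
Also $u(0)=x_0$ and $u(T)=u_0(T)$.

For $t\in A_\infty$, consider the fine path with which $u_k$ coincides on an interval of
$\W_k$ containing $t$. Let $z_k(t)\in Z$ be the point of its graph at its last node not
exceeding $t$. Then $z_k(t)\to\hat u(t)$, so $\hat u(t)\in Z$. Moreover
$u_k'(t)\in F(z_k(t))+2^{-k}B_X$ for almost all $t\in A_\infty$. By Proposition
\ref{closure}, $u'(t)\in F(\hat u(t))$ almost everywhere on $A_\infty$.

Finally, put $A=A_\infty\cup\{0,T\}$ and replace $u$ by its affine interpolation on each
component of $[0,T]\setminus A$. This changes $u'$ only on a null subset of $A$.
\end{proof}

\textit{Examples}. The theorem has content even when $F$ is constant. Let $X$ be reflexive.
Taking $F=LB_X$, we see that if $C:[0,T]\tos X$ has nonempty closed values, convex or not,
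and is $L$-Lipschitz for the Hausdorff distance, then some $3L$-Lipschitz curve satisfies
$u(t)\in C(t)$ outside a set of measure less than $\eps$.

Next let $f$ be lower semicontinuous and finite at $x_0$, and let $r>0$. Suppose that no
$x\in B(x_0,T)$ with $f(x)<\infty$ is a local minimizer of $f+r\|\cdot-x\|$. Then the set
$$
Z=\{(t,x)\in[0,T]\times X:\|x-x_0\|\le t,\ f(x)\le f(x_0)-rt\}
$$
satisfies (\ref{tang}) with $F=B_X$. So the decrease of $f$ that is usually obtained point
by point from Ekeland's principle is realized, for most $t$, along one Lipschitz curve.

\smallbreak
Reflexivity is exactly the right assumption.

\begin{proposition}\label{nonrefl}
Theorem \ref{viab} fails in every non-reflexive Banach space, even for constant $F$.
\end{proposition}
\begin{proof}
By a theorem of James \cite{Jam64}, there are sequences $(x_k)\subset B_X$ and
$(p_n)\subset X^*$ with $\la p_n,x_k\ra=1$ for $n\le k$ and $\la p_n,x_k\ra=0$ for $n>k$,
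the sequence $(p_n)$ being bounded. Let $Y$ be the closed span of $(x_k)$, so that
$p_n\to0$ pointwise on $Y$. Put $F=B_Y$ and
$$
Z=\{(t,x)\in[0,1]\times X:\ 2^n(\la p_n,x\ra-t)\in\mathbb Z\ \text{ for all }n\}.
$$
This set is closed and contains $(0,0)$. Condition (\ref{tang}) holds with $h=2^{-k}$ and
$v=x_k$ for large $k$. Suppose that a Lipschitz curve satisfies $(t,u(t))\in Z$ and
$u'(t)\in B_Y$ on a set $A$ of positive measure. Each function $\la p_n,u(t)\ra-t$ takes
countably many values on $A$, so its derivative vanishes almost everywhere on $A$. Hence
there is $t\in A$ with $\la p_n,u'(t)\ra=1$ for all $n$. This is impossible, since
$u'(t)\in Y$.
\end{proof}

\section{Dense range}

In Theorem \ref{viab} the Lipschitz constant does not depend on $\eps$. The exceptional
times can therefore be paid for by a forcing term that is small in the mean.

\begin{proposition}\label{explicit}
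Let $X$ be reflexive and let $F:[0,T]\times X\tos X$ be admissible, with nonempty values
satisfying $F(t,x)\subset c(1+\|x\|)B_X$ for some $c>0$. Let $x_0\in X$ and $1\le q<\infty$.
Then the set of those $g\in L^q(0,T;X)$ for which
$$
u'(t)\in F(t,u(t))+g(t)\ \text{ almost everywhere},\qquad u(0)=x_0,
$$
has a Lipschitz solution is dense in $L^q(0,T;X)$.
\end{proposition}
\begin{proof}
Continuous functions are dense and can be absorbed in $F$, so it is enough to approximate
$g=0$. Put $R(t)=(1+\|x_0\|)e^{ct}-1$ and $Z=\{(t,x)\in[0,T]\times X:\|x\|\le R(t)\}$.
Since $R(t+h)\ge R(t)+hc(1+R(t))$, condition (\ref{tang}) holds with any $v\in F(t,x)$.
Let $u$ and $A$ be given by Theorem \ref{viab}. Then $\|u\|\le R(T)$, and
$t\mapsto F(t,u(t))$ has a measurable selection $v$ by Proposition \ref{closure}. Put $g=0$
on $A$ and $g=u'-v$ elsewhere. This function is bounded independently of $\eps$ and
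vanishes outside a set of measure less than $\eps$.
\end{proof}

We turn to subdifferentials; from now until the final remarks, $X$ is reflexive.
Let $j=\frac12\|\cdot\|^2$ and let $J=\del j$ be the duality mapping. Thus $\xi\in J(v)$ if and only
if $\la\xi,v\ra\ge\frac12\|v\|^2+\frac12\|\xi\|^2$. A function $\psi$ is \textit{prox-bounded}
if $\psi+\lambda j$ is bounded below for some $\lambda>0$. We write $\del f$ for the convex
subdifferential when $f$ is convex, and for the Clarke subdifferential when $f$ is locally
Lipschitz. In both cases $\del f$ is admissible, and
$$
m_f(x)=\min\{\|\xi\|:\xi\in\del f(x)\}\qquad(\min\emptyset=+\infty)
$$
is lower semicontinuous, convex functions being always taken proper and lower
semicontinuous.

We use the following facts from \cite[Chapter 2]{Cla83} about a locally Lipschitz $f$. The
Clarke derivative $f^\circ(x;\cdot)$ is the support function of $\del f(x)$. The function
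$f$ is \textit{regular} if its one-sided directional derivatives exist and equal $f^\circ$.
Continuous convex functions, $C^1$ functions and sums of regular functions are regular.
Finally, $\del(f_1+f_2)\subset\del f_1+\del f_2$.

When a convex function takes the value $+\infty$, it may have no subgradient on the segments
by which Theorem \ref{viab} crosses the exceptional set. A repeated use of the theorem
provides better crossings.

\begin{proposition}\label{bridge}
Let $\varphi:X\to\Rex$ be proper, convex and lower semicontinuous, and let $\sigma,l>0$.
If $m_\varphi(x)\le\sigma$ and $m_\varphi(x')\le\sigma$, there is $w\in W^{1,2}(0,l;X)$ with
$w(0)=x$, $w(l)=x'$ and
$$
\int_0^l\bigl(\|w'\|^2+m_\varphi(w)^2\bigr)\,dt\le C_0\bigl(\sigma^2l+\|x-x'\|^2/l\bigr),
$$
where $C_0$ is an absolute constant.
\end{proposition}
\begin{proof}
After increasing $\sigma$ we may assume that $\|x-x'\|\le\sigma l/2$, and it suffices to
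obtain a bound of the form $C\sigma^2l$. Put $\theta=\varphi-\varphi(x')+3\sigma\|\cdot-x'\|$.
Then $\theta(x')=0$ and $\theta(y)\ge2\sigma\|y-x'\|$, so $m_\theta(y)\ge2\sigma$ for
$y\ne x'$. By the sum rule, $m_\varphi\le m_\theta+3\sigma$ and $m_\theta(x)\le4\sigma$; in
particular $\theta(x)\le2\sigma^2l$. So $(0,x)$ belongs to the closed set
$$
Z=\{(t,y)\in[0,l]\times X:\ m_\theta(y)\le4\sigma,\ \ \theta(y)\le4\sigma^2\max(l/2-t,0)\}.
$$
Let $(t,y)\in Z$ and $0<h\le l-t$. Minimizing $v\mapsto\theta(y+hv)+hj(v)$, we find $v$ and
$\xi\in\del\theta(y+hv)$ with $-\xi\in J(v)$. The monotonicity of $\del\theta$ and the
subgradient inequality give
$$
m_\theta(y+hv)\le\|v\|\le m_\theta(y),\qquad\theta(y+hv)\le\theta(y)-h\|v\|^2.
$$
Either $y+hv=x'$ or $\|v\|\ge2\sigma$. In both cases $(t+h,y+hv)\in Z$. Hence Theorem
\ref{viab} applies with $F=4\sigma B_X$. It gives a $12\sigma$-Lipschitz curve $w_1$ starting
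at $x$, with $m_\varphi(w_1)\le7\sigma$ outside an open set $E_1\subset{]}0,l[$ of measure at
most $l/1000$. Since $(l,w_1(l))\in Z$, this curve ends at $x'$.

On each component of $E_1$, the two end values of $w_1$ satisfy the assumptions made so far,
with $24\sigma$ in place of $\sigma$. We repeat the construction there, and iterate. We
obtain $24^n\sigma$-Lipschitz curves $w_n$ and decreasing open sets $E_n$ with
$|E_n|\le1000^{-n}l$, such that $w_{n+1}=w_n$ and $m_\varphi(w_n)\le24^n\sigma$ outside $E_n$.
As $24^2<1000$, the sequence $(w_n)$ converges in $W^{1,2}$ to a curve $w$. With
$E_0={]}0,l[$, both $\|w'\|$ and $m_\varphi(w)$ are at most $24^n\sigma$ almost everywhere
on $E_{n-1}\setminus E_n$. Summing over $n$ gives the bound.
\end{proof}

We are ready for the time-dependent counterpart of the dense range theorem of \cite{Las13}.

\begin{theorem}\label{main}
Let $X$ be a reflexive Banach space. Let $\varphi:X\to\Rex$ be proper, convex and lower
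semicontinuous, and let $\psi:X\to\R$ be prox-bounded and Lipschitz on bounded sets.
Assume that $X$ is a Hilbert space or that $\psi$ is regular. Let $T>0$ and let $x_0$ be
such that $\del\varphi(x_0)\ne\emptyset$. Then the set of those $g\in L^2(0,T;X^*)$ for which
\begin{equation}\label{cauchy}
J(u')+\del\varphi(u)+\del\psi(u)\ni g\ \text{ almost everywhere},\qquad u(0)=x_0,
\end{equation}
has a solution $u\in W^{1,2}(0,T;X)$ is dense in $L^2(0,T;X^*)$.
\end{theorem}
\begin{proof}
Fix $\lambda>0$ such that $\psi+\lambda j$ is bounded below. Step functions are dense, a
constant $g$ can be absorbed in $\varphi$, and solutions can be concatenated. So it is enough
to assume $T\le1/(4\lambda)$ and to solve (\ref{cauchy}) for some $g$ of arbitrarily small
norm, with $\del\varphi(u(T))\ne\emptyset$.

Let $\xi_0\in\del\varphi(x_0)$. There is $\beta>0$ such that
$$
\psi(x_0)-\psi(x)-\la\xi_0,x-x_0\ra\le\beta+\lambda\|x-x_0\|^2\quad\text{for all }x\in X.
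$$
Put $R=\sqrt{\beta/\lambda}$, and let $L_0\ge\max(1,\|\xi_0\|)$ be a Lipschitz constant of
$\psi$ on $B(x_0,R+2)$. For a large parameter $\Sigma>L_0$, consider the convex
$\Sigma$-Lipschitz function
$$
\varphi_\Sigma(x)=\max\{\la\xi,x\ra-\varphi^*(\xi):\|\xi\|\le\Sigma\},
$$
where $\varphi^*$ is the conjugate of $\varphi$. The subgradients of $\varphi_\Sigma$ at $x$ are
the maximizers in this formula, while those of $\varphi$ are the unconstrained maximizers. By
concavity, a maximizer of norm less than $\Sigma$ is an unconstrained maximizer. Therefore
\begin{equation}\label{env}
m_{\varphi_\Sigma}=\min(m_\varphi,\Sigma),\qquad
\del\varphi_\Sigma(x)=\del\varphi(x)\cap\Sigma B_{X^*}\ \text{ if }m_\varphi(x)\le\Sigma.
\end{equation}
Put $f=\varphi_\Sigma+\psi$. As $\xi_0\in\del\varphi_\Sigma(x_0)$, we have
$f(x_0)-f(x)\le\beta+\lambda\|x-x_0\|^2$. Below, $C$ denotes constants independent of $\Sigma$.

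\smallbreak
\textit{Step 1: the problem for $f$.}
We apply Theorem \ref{viab} in $X\times\R$ to the closed set
$$
Z=\{(t,x,f(x)):\ 0\le t\le T,\ \ \|x-x_0\|^2\le2t\,(f(x_0)-f(x))\}.
$$
Since $T\le1/(4\lambda)$, the points of $Z$ satisfy
\begin{equation}\label{apriori}
\|x-x_0\|\le R,\qquad f(x_0)-f(x)\le2\beta.
\end{equation}
Put $L=\Sigma+L_0$ and
$$
F(t,x,f(x))=\bigl\{(v,r):\ \|v\|\le L,\ \ -L^2\le r\le-\tfrac12\|v\|^2-\tfrac12m_f(x)^2\bigr\}.
$$
If $X$ is a Hilbert space, identified with its dual, we add the condition $-v\in\del f(x)$
to this definition. In either case $F$ is bounded and admissible.

Let us check (\ref{tang}). Write $m=m_f(x)$. By the minimax theorem, the minimum of
$f^\circ(x;\cdot)$ on $B_X$ is $-m$. So there is $v$ with $\|v\|\le m$ and
$f^\circ(x;v)=-m^2$. If $\xi\in\del f(x)$ has norm $m$, then $\la\xi,v\ra\le-m^2$, which
forces $\|v\|=m$ and $-\xi\in J(v)$. In the Hilbert case this means $-v=\xi\in\del f(x)$. The
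quotients $r_h=(f(x+hv)-f(x))/h$ satisfy $r_h\ge-L^2$ for small $h$, and
$\limsup_{h\downarrow0}r_h\le-m^2$. Hence the distance from $(v,r_h)$ to $F(t,x,f(x))$ tends
to $0$. For small $h$ we also have $r_h\le-m^2/2$ (if $m=0$, then $v=0$), that is,
$\|hv\|^2\le2h(f(x)-f(x+hv))$. By the triangle and Cauchy--Schwarz inequalities,
$$
\|x+hv-x_0\|^2\le2(t+h)\bigl(f(x_0)-f(x+hv)\bigr).
$$
This proves (\ref{tang}).

Let $(u,y)$ be the curve starting at $(x_0,f(x_0))$, and $A$ the set, given by Theorem
\ref{viab}. Since $u$ is affine on the components of the complement of $A$, it stays in
$B(x_0,R)$. On $A$ we have $y=f\circ u$, so
\begin{equation}\label{edi}
(f\circ u)'\le-\tfrac12\|u'\|^2-\tfrac12m_f(u)^2\quad\text{almost everywhere on }A.
\end{equation}
We claim that $0\in J(u')+\del f(u)$ almost everywhere on $A$. In the Hilbert case this is
part of the definition of $F$. If $\psi$ is regular, so is $f$. At a time where $u$ and
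$f\circ u$ are differentiable we then have
$$
f^\circ(u;u')=(f\circ u)'=-f^\circ(u;-u'),
$$
so $(f\circ u)'=\la\xi,u'\ra$ for every $\xi\in\del f(u)$. For $\xi$ of minimal norm,
(\ref{edi}) says that $-\xi\in J(u')$. This proves the claim.

By Proposition \ref{closure}, $J(u')+\del f(u)$ has a measurable selection $e$ that vanishes
on $A$. Let $\nu$ be the positive part of $(f\circ u)'+\frac12\|u'\|^2$. It vanishes almost
everywhere on $A$. The functions $e$ and $\nu$ are bounded independently of $\eps$, so we can
choose $\eps$ such that
\begin{equation}\label{small}
\int_0^T(\|e\|^2+\nu)\,dt\le1/\Sigma.
\end{equation}
By the definition of $\nu$, for $0\le a<b\le T$,
\begin{equation}\label{energy}
\frac12\int_a^b\|u'\|^2\,dt\le f(u(a))-f(u(b))+\int_a^b\nu\,dt.
\end{equation}
Since $T\in A$, it follows from (\ref{apriori}) that $\int_0^T\|u'\|^2\,dt\le4\beta+2$.

\smallbreak
\textit{Step 2: from $\varphi_\Sigma$ to $\varphi$.}
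We have $e\in J(u')+\del\varphi_\Sigma(u)+\del\psi(u)$ almost everywhere. By (\ref{env}),
$\min(m_\varphi(u),\Sigma)\le\|u'\|+L_0+\|e\|$. The sets
$U_\sigma=\{t\in[0,T]:m_\varphi(u(t))>\sigma\}$ therefore satisfy
$$
\int_0^\Sigma2\sigma|U_\sigma|\,d\sigma=\int_0^T\min(m_\varphi(u),\Sigma)^2\,dt\le C.
$$
Hence we can choose $\sigma\in{]}L_0,\Sigma[$ such that $U=U_\sigma$ satisfies
\begin{equation}\label{pigeon}
\sigma^2|U|\le C/\log(\Sigma/L_0).
\end{equation}
The set $U$ is relatively open in $[0,T]$ and does not contain $0$. Outside $U$ we have
$\del\varphi_\Sigma(u)\subset\del\varphi(u)$ by (\ref{env}). It remains to modify $u$ on $U$.

Let ${]}a,b[$ be a component of $U$ with $b\notin U$. Put $l=b-a$ and $D=\|u(b)-u(a)\|$.
The function $\varphi_\Sigma$ has a subgradient of norm at most $\sigma$ at $u(a)$, so
$f(u(a))-f(u(b))\le(\sigma+L_0)D\le2\sigma D$. By (\ref{energy}),
$$
\frac{D^2}{2l}\le2\sigma D+\int_a^b\nu\,dt,\qquad\text{whence}\qquad
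\frac{D^2}{l}\le16\sigma^2l+4\int_a^b\nu\,dt.
$$
On $[a,b]$, replace $u$ by the curve from $u(a)$ to $u(b)$ given by Proposition
\ref{bridge}. If $U$ has a component ${]}a,T]$, replace $u$ there by the constant $u(a)$.
Call the new curve $\tilde u$. Summing over the components and using (\ref{small}) and
(\ref{pigeon}), we find that $\tilde u\in W^{1,2}(0,T;X)$ and
\begin{equation}\label{final}
\int_U\bigl(\|\tilde u'\|^2+m_\varphi(\tilde u)^2+\sigma^2\bigr)\,dt
\le C\Bigl(\frac1{\log(\Sigma/L_0)}+\frac1\Sigma\Bigr).
\end{equation}
In particular, when $\Sigma$ is large, $\tilde u$ stays in $B(x_0,R+1)$, where the
subgradients of $\psi$ have norm at most $L_0$. Also $\tilde u(0)=x_0$ and
$m_\varphi(\tilde u(T))\le\sigma$.

Partition $U$ according to the integer parts of $\|\tilde u'\|$ and $m_\varphi(\tilde u)$.
On a piece where $n-1\le m_\varphi(\tilde u)<n$, apply Proposition \ref{closure}(b) to $J$, to
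$\del\varphi\cap nB_{X^*}$ and to $\del\psi$. This gives a measurable selection $g$ of
$J(\tilde u')+\del\varphi(\tilde u)+\del\psi(\tilde u)$ on $U$ with
$$
\|g\|\le\|\tilde u'\|+m_\varphi(\tilde u)+1+L_0\le\|\tilde u'\|+m_\varphi(\tilde u)+2\sigma.
$$
Outside $U$, where $\tilde u=u$ and $\tilde u'=u'$ almost everywhere, put $g=e$. Then
$\tilde u$ solves (\ref{cauchy}). By (\ref{small}) and (\ref{final}), $\|g\|_{L^2}\to0$ as
$\Sigma\to\infty$.
\end{proof}

\noindent{\it Final remarks.}
1. Density cannot be improved to surjectivity in Theorem \ref{main} or in Proposition
\ref{explicit}. The following example uses the mechanism of Yorke's \cite{Yor70}. In $\ell^2$,
let $\varphi=0$ and $\psi(x)=-\frac23\|x^+\|^{3/2}$, where $x^+$ is the positive part of $x$.
The function $\psi$ is $C^1$, prox-bounded and Lipschitz on bounded sets. Let
$g_n(t)=-1/(4n^2)$ for $t<1/n$ and $g_n(t)=1/(4n^2)$ for $t\ge1/n$. Suppose that $u$ solves
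(\ref{cauchy}) with $x_0=0$ on some interval, and put $N=\|u^+\|$. Then
$$
u_n'=u_n^+/\sqrt N+g_n,
$$
the quotient being $0$ when $N=0$. The quotient is at most $\sqrt{u_n^+}$, so $u_n$ cannot
become positive while $g_n<0$. Hence $u_n$ is negative on ${]}0,2/n[$, vanishes at $2/n$ and is
positive afterwards. It follows that $N>0$ and $N'\ge\sqrt N$ for $t>0$, so $N\ge t^2/4$.
For $t>2/n$ we get $(u_n/N)'\le g_n/N\le1/(n^2t^2)$. Thus $u_n^+/N\le1/(2n)$ for all $n$ and
all $t>0$, which gives the contradiction $1\le\sum_n1/(4n^2)<1$.

\smallbreak
2. Even without state constraints, some assumption on $X$ is needed in Proposition
\ref{explicit}. If $X$ lacks the Radon--Nikod\'ym property, there is a nowhere differentiable
$1$-Lipschitz curve $\gamma:[0,1]\to X$ \cite[Chapter 5]{BL00}. Let $F(t,\gamma(t))=2B_X$, and let
$F(t,x)$ consist of the vector $2(\gamma(t)-x)/\|\gamma(t)-x\|$ when $x\ne\gamma(t)$. Suppose that
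$u\in W^{1,1}(0,1;X)$ satisfies $u'\in F(t,u)+g$ and $u(0)=\gamma(0)$. The set $\{u=\gamma\}$ is
null, since $\gamma$ would be differentiable at almost all of its points. So
$\|u-\gamma\|'\le\|g\|-1$ almost everywhere, and $\|g\|_{L^1}\ge1$.

\smallbreak
3. We do not know whether the regularity of $\psi$ can be dropped from Theorem \ref{main}
outside Hilbert spaces. Nor do we know whether the theorem extends to all the proper lower
semicontinuous prox-bounded functions covered by the stationary result of \cite{Las13}.

\end{document}
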